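\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}

\title{\bf On the Integrality Gap of Vertex Cover on Dense $k$-Partite Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare the integrality gap of Lov\'asz's vertex cover LP on $\ell$-wise
$\eps$-dense $k$-partite hypergraphs, $k\geq3$ and $0<\eps<1$, with the
approximation ratio $k/(2+(k-2)\eps)$ of Karpinski, Schmied and Viehmann.
For $\ell<k/2$ the gap is strictly larger, and we find the exact density up to
which it remains $k/2$. For $\ell\geq k/2$ and $k\geq100$ the two are equal.
\end{abstract}

\section{Introduction}
In the \emph{Vertex Cover} problem we are given a $k$-uniform hypergraph and look
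for a smallest set of vertices that meets all edges. Rounding the natural LP
relaxation gives a $k$-approximation. No smaller constant is possible under the
Unique Games Conjecture (UGC), as shown by Khot and Regev~\cite{KR08}. For
$k\geq4$, Karthik and Minzer~\cite{KM26} recently derived this from $P\neq NP$.

For $k$-partite hypergraphs with a given partition, Lov\'asz~\cite{L75} rounded the
same LP with a loss of only $\frac k2$. Aharoni, Holzman and
Krivelevich~\cite{AHK96} proved that the integrality gap is exactly $\frac k2$.
Using the method of Kumar et al.~\cite{KMTV11}, this gap can be turned into a
matching UGC-hardness result (see Guruswami, Sachdeva and Saket~\cite{GSS15}).
In both settings, then, the integrality gap tells us the best approximation ratio.

Dense instances admit better ratios. This was shown for graphs by Karpinski and
Zelikovsky~\cite{KZ97} and for balanced $k$-partite hypergraphs by Cardinal et
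al.~\cite{CKSV11}. Karpinski, Schmied and Viehmann~\cite{KSV11} achieved the ratio
$k/(2+(k-2)\eps)$ on all $\eps$-dense $k$-partite hypergraphs. Their algorithm
lists $O(|V|^k)$ candidates for a part of an optimal cover and solves Lov\'asz's LP
once for each of them. They closed by asking for tighter lower bounds, and suggested
relating the problem to the integrality gap of this LP.

To our knowledge, the best upper bound on this gap for $\eps$-dense instances has
been $\min\{\frac k2,\frac1\eps\}$. The related extremal results concern other
parameters. Alon et al.~\cite{AFH12} bounded the density in terms of the LP value by
means of Samuels' conjecture, which has since been proved by Ling~\cite{Li26}. Those
bounds do not involve the integral optimum. Lu and Ma~\cite{LM24} determined how
many edges force the cover number of a large balanced $3$-partite hypergraph to equal
its matching number.

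In this paper, we construct dense hypergraphs on which the integrality gap exceeds
the ratio of~\cite{KSV11}. For $k=3$ and for $k\geq100$, we determine exactly
under which of the density conditions of~\cite{KSV11} this can happen.

\section{Definitions and Notations}
We write $[k]=\{1,..,k\}$ and $y_+=\max\{y,0\}$. Throughout, $H=(V_1,..,V_k,E)$ is a
$k$-partite $k$-uniform hypergraph with $k\geq3$, nonempty parts and vertex set $V$.
It is \emph{balanced} if all parts have the same size. A \emph{fractional cover} is a
function $x:V\to[0,1]$ with $\sum_{v\in e}x(v)\geq1$ for all $e\in E$. We denote by
$\tau(H)$ the size of a minimum vertex cover, and by $\tau^*(H)$ the minimum of
$x(V)=\sum_v x(v)$ over all fractional covers.

Let $0\leq\ell\leq k-1$ and $0<\eps<1$, and put
$$r=k-\ell,\qquad c=\frac2k,\qquad
\rho(\eps)=\frac{k}{2+(k-2)\eps}=\frac1{c+(1-c)\eps}.$$
As in~\cite{KSV11}, $H$ is \emph{$\ell$-wise $\eps$-dense} if its parts can be
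numbered so that every choice of one vertex from each of $V_{r+1},..,V_k$ lies in at
least $\eps\prod_{i\leq r}|V_i|$ edges. We always use such a numbering. The case
$\ell=0$ is ordinary $\eps$-density. The \emph{integrality gap} is
$$\gamma(k,\ell,\eps)=\sup\{\tau(H)/\tau^*(H)\mid H
\text{ is $\ell$-wise $\eps$-dense}\}.$$

Let $A_1,..,A_k$ be independent and uniform on $[0,1)$. The \emph{critical density} is
$$\eps_{k,\ell}=\Pr\Big[\sum_{i\leq r}(c-A_i)_+\geq1\Big].$$
It is positive if and only if $rc>1$, that is, if and only if $\ell<k/2$.

A \emph{profile} is a tuple $Q$ of nonincreasing functions
$Q_1,..,Q_k:[0,1)\to[0,1]$ such that
\begin{equation}\label{eq:profile}
\sum_{i\in[k]}Q_i(a_i)\geq1\qquad\text{whenever}\qquad\sum_{i\in[k]}a_i<1 .
\end{equation}
Its \emph{mass} and its \emph{density} are
$$\mu(Q)=\sum_{i\in[k]}\int_0^1Q_i\qquad\text{and}\qquad
D(Q)=\Pr\Big[\sum_{i\leq r}Q_i(A_i)\geq1\Big].$$

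Random variables $U_1,..,U_j$ form a \emph{$j$-mix} if each is uniform on $[0,1]$ and
their sum is always $j/2$. A $j$-mix exists for every $j\geq2$. Take unit vectors
$e_1,..,e_j\in\mathbb R^3$ equally spaced on a great circle and a uniform point
$\Theta$ of the unit sphere, and set $U_i=(1+\langle e_i,\Theta\rangle)/2$. Each
$U_i$ is uniform by Archimedes' theorem. This is the disc solution of the Colonel
Blotto game~\cite{GW50}.

\section{Our Results}
For all $k\geq3$ and $0<\eps<1$, we construct balanced hypergraphs which show that
$\gamma(k,\ell,\eps)\geq\rho(\eps)$, with strict inequality whenever $\ell<k/2$
(Theorem~\ref{thm:lower}). In this range, which includes ordinary density, no
algorithm that is analyzed against the LP value can reach the ratio
of~\cite{KSV11}. Thus, in contrast to the sparse case, the integrality gap is larger
than the best polynomial time ratio.

For all $k\geq3$, we also prove that
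$$\gamma(k,\ell,\eps)=\frac k2\qquad\text{if and only if}\qquad\eps\leq\eps_{k,\ell}$$
(Theorem~\ref{thm:critical}). For example, the gap on $\eps$-dense $3$-partite
hypergraphs is $\frac32$ exactly for $\eps\leq\frac{11}{54}$, whereas
$\rho(\frac{11}{54})=\frac{162}{119}<1.37$.

On the other hand, for $k\geq100$ we prove upper bounds (Theorem~\ref{thm:upper})
which give
$$\gamma(k,\ell,\eps)=\frac{k}{2+(k-2)\eps}\qquad\text{if and only if}\qquad
\ell\geq\frac k2 .$$
For $k\geq100$ and $\ell<k/2$, the excess over $\rho(\eps)$ is at most $(15/k)^{k/2}$.
For $\ell=0$ and fixed $\eps$, it is $k^{-k/2+o(k)}$. The upper bounds allow arbitrary
part sizes, and they are achieved by an algorithm that solves a single LP.

None of these bounds on $\gamma$ uses a complexity assumption.

\section{Rounding Algorithm}
In this section, we bound the gap from above by rounding a fractional cover $x$.
List each part as $v_{i,1},v_{i,2},\dots$ so that the values $x_{i,j}=x(v_{i,j})$ are
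nonincreasing in $j$. The set consisting of the first $j_i\geq0$ vertices of each
$V_i$ is a \emph{prefix cover} if $j_i=|V_i|$ for some $i$, or else if
$\sum_ix_{i,j_i+1}<1$. In both cases no edge avoids it.

\begin{figure}[ht]
\noindent\fbox{\begin{minipage}{0.96\textwidth}\small
\textbf{Algorithm $Round(\cdot)$}\\[1ex]
Input: $k$-partite $k$-uniform hypergraph $H=(V_1,..,V_k,E)$
\begin{enumerate}
\item Compute a minimum fractional cover $x$ of $H$
\item Sort every part by nonincreasing value of $x$
\item RETURN a smallest prefix cover
\end{enumerate}
\end{minipage}}
\caption{Algorithm $Round(\cdot)$}\label{fig:round}
\end{figure}

The algorithm is shown in Figure~\ref{fig:round}. For its last step, dynamic
programming over the parts finds, for every $j$, the minimum of $\sum_ix_{i,j_i+1}$
subject to $\sum_ij_i=j$. This takes $O(k|V|^2)$ arithmetic operations.

\begin{theorem}\label{thm:upper}
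On an $\ell$-wise $\eps$-dense hypergraph $H$, the algorithm $Round(\cdot)$ returns a
vertex cover of size at most $\gamma(k,\ell,\eps)\,\tau^*(H)$. Moreover:
\begin{enumerate}
\item[(a)] If $k\geq100$ and $\ell\geq k/2$, or if $k\geq3$ and $\ell=k-1$, then
$\gamma(k,\ell,\eps)\leq\rho(\eps)$.
\item[(b)] If $k\geq100$, then $\gamma(k,\ell,\eps)\leq\rho(\eps)+(15/k)^{k/2}$ for
every $\ell$.
\end{enumerate}
\end{theorem}

The main ingredient is an inequality between the mass and the density of a profile
(Lemma~\ref{lem:main}). We first show that profiles describe the gap exactly. The
idea of treating LP values as independent random variables, after normalizing the
lightest vertices to zero, appears in~\cite{AFH12}.

\begin{lemma}\label{lem:profile}
\begin{enumerate}
\item[(a)] Let $x$ be a fractional cover of an $\ell$-wise $\eps$-dense hypergraph,
and let $n$ be the size of a smallest prefix cover. Then there is a profile $Q$ with
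$D(Q)\geq\eps$ and $\mu(Q)\leq x(V)/n$.
\item[(b)] For every profile $Q$ with $D(Q)\geq\eps$ and every $n\geq1$, there is an
$\ell$-wise $\eps$-dense hypergraph $H$ with $|V_1|=\dots=|V_k|=\tau(H)=n$ and
$\tau^*(H)\leq n\mu(Q)+k$.
\end{enumerate}
Consequently, $1/\gamma(k,\ell,\eps)=\inf\{\mu(Q)\mid D(Q)\geq\eps\}$.
\end{lemma}
\begin{proof}
(a) We have $1\leq n\leq|V_i|$ for all $i$. Put $Q_i(a)=x_{i,\lfloor an\rfloor+1}$.
If $\sum a_i<1$, then $\sum\lfloor a_in\rfloor<n$, so the minimality of $n$
gives~\eqref{eq:profile}. The mass is at most $x(V)/n$.

Let $\sigma=\sum_{i>r}x_{i,n}$. By the density condition for the vertices $v_{i,n}$,
$i>r$, a random tuple in $V_1\times\dots\times V_r$ has total value at least
$1-\sigma$ with probability at least $\eps$. Restricting each part to its first $n$
vertices cannot decrease this probability. Now subtract $x_{i,n}$ from $Q_i$ for every
$i>r$, and replace $Q_1$ by $\min\{Q_1+\sigma,1\}$. This
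preserves~\eqref{eq:profile}, does not increase the mass, and yields $D(Q)\geq\eps$.

(b) Set $x_{i,j}=Q_i(\frac{j-1}n)$ for $j\in[n]$, and let the edges be all $k$-tuples
of total value at least $1$. By monotonicity, $x(V)\leq n\mu(Q)+k$. Since
$x_{i,\lfloor an\rfloor+1}\geq Q_i(a)$, the hypergraph is $\ell$-wise $\eps$-dense.
Suppose that a set contains $j_i$ vertices of $V_i$, where $\sum j_i<n$. Then it misses
a vertex of value at least $Q_i(j_i/n)$ in every part. These vertices form an edge
by~\eqref{eq:profile}. Hence $\tau(H)=n$.
\end{proof}

The next two lemmas measure the slack in Lov\'asz's bound after an initial segment
of each part has been set aside. Fix a profile $Q$ and numbers $s_1,..,s_k\geq0$ with
$S=\sum s_i<1$. Define
\begin{equation}\label{eq:defs}
\begin{gathered}
\nu=c(1-S),\qquad \Gamma=\sum_{i\in[k]}\int_{s_i}^1Q_i-\nu,\\
G_i=\int_{s_i}^1(Q_i-c)_+,\qquad T_i=\int_{s_i+\nu}^1Q_i .
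\end{gathered}
\end{equation}
Let $f_i(t)$ be the measure of $\{a\in[s_i,1)\mid Q_i(a)\geq t\}$. Then
$\sum_i\int_0^\infty f_i=\Gamma+\nu$ and $\int_c^\infty f_i=G_i$. Furthermore,
\begin{equation}\label{eq:values}
\sum_{i\in[k]}f_i(t_i)\geq1-S\qquad\text{whenever}\qquad\sum_{i\in[k]}t_i\leq1 .
\end{equation}
Otherwise we could choose $a_i>s_i+f_i(t_i)$ with $\sum a_i<1$. Then $Q_i(a_i)<t_i$
for all $i$, contrary to~\eqref{eq:profile}.

\begin{lemma}\label{lem:slack}
For every $J\subseteq[k]$, we have $\Gamma\geq\sum_{i\in J}G_i+\sum_{i\notin J}T_i$.
\end{lemma}
\begin{proof}
For $i\in J$, let $d_i$ be the measure of $\{a\geq s_i\mid Q_i(a)>c\}$, so that
$\int_{s_i}^{s_i+d_i}Q_i=G_i+cd_i$. Put $d_i=0$ for $i\notin J$, and let $d=\sum d_i$
and $\nu'=(\nu-cd)_+$. We claim that
$$\sum_{i\in[k]}\int_{s_i+d_i}^{s_i+d_i+\nu'}Q_i\;\geq\;\nu'.$$
If $\nu'>0$, then $S+d+k\nu'/2=1$. For $0<y<\nu'$, apply~\eqref{eq:profile} to
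$a_i=s_i+d_i+yU_i$, where $(U_i)$ is a $k$-mix. Taking expectations and letting
$y\to\nu'$ proves the claim. For $i\notin J$, the interval in the claim ends no later
than $s_i+\nu$. Hence
$\Gamma+\nu\geq\sum_{i\in J}G_i+cd+\nu'+\sum_{i\notin J}T_i$, and $cd+\nu'\geq\nu$.
\end{proof}

With all $s_i=0$, Lemma~\ref{lem:slack} contains Lov\'asz's bound $\mu(Q)\geq c$.
For the boundary case $\ell=k/2$, we also need that values close to $c$ are rare when
the slack is small.

\begin{lemma}\label{lem:atom}
If $k\geq100$, $\Gamma\leq k^{-4}$ and $0\leq\eta\leq k^{-2}$, then
$f_j(c-\eta)\leq3\eta+8\sqrt\Gamma$ for all $j$.
\end{lemma}
\begin{proof}
Fix $j'\neq j$. Let $K=\sum_{i\neq j,j'}\int_0^\infty f_i\leq\Gamma+\nu\leq2c$ and
$\kappa=1-S-K/c$. Given $0\leq\alpha\leq c/2$, put $y=c-\frac{2\alpha}{k-2}\geq0.9c$.
For $i\neq j,j'$, choose $t_i=yU_i$ from a $(k-2)$-mix. These thresholds sum to
$1-c-\alpha$. Taking expectations in~\eqref{eq:values} gives
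\begin{equation}\label{eq:pair}
f_j(t)+f_{j'}(t')\;\geq\;1-S-\frac Ky\;\geq\;\kappa-3\alpha
\qquad\text{if }t+t'\leq c+\alpha,
\end{equation}
because $\frac Ky-\frac Kc\leq\frac{4\alpha}{0.9c(k-2)}\leq3\alpha$.

By the case $\alpha=0$, the function $\Phi(t)=f_j(c-t)+f_{j'}(t)-\kappa$ is
nonnegative on $[0,c]$. Its integral there is at most
$(\Gamma+\nu-K)-c\kappa=\Gamma$.

Let $0<h\leq k^{-2}$ and $t\in[\eta,\eta+h]$. Lemma~\ref{lem:slack} gives
$f_j(c+h)\leq G_j/h\leq\Gamma/h$. So~\eqref{eq:pair} with $\alpha=\eta+2h$ yields
$f_{j'}(t)\geq\kappa-3\eta-6h-\Gamma/h$, and therefore
$$\Phi(t)\geq f_j(c-\eta)-3\eta-6h-\Gamma/h.$$
Integrating over $[\eta,\eta+h]$, we get $f_j(c-\eta)\leq3\eta+6h+2\Gamma/h$. Take
$h=\sqrt\Gamma$, or let $h\to0$ if $\Gamma=0$.
\end{proof}

We can now state the main inequality.

\begin{lemma}\label{lem:main}
Let $k\geq100$. Put $\beta=0$ if $r\leq k/2$, and $\beta=(11/k)^{k/2-1}$ otherwise.
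Then every profile satisfies $\mu(Q)\geq c+(1-c)D(Q)-\beta$.
\end{lemma}

The idea of the proof is as follows. If the inequality fails, then Markov's
inequality is nearly tight for $\sum_{i\leq r}Q_i(A_i)$, and this forces the values
below $\frac23$ to have a small total mean. A value $1-u$ above $\frac23$ falls short
of paying for its edges only if the other values almost always add up to at least $u$.
In that case the integrals $T_j$ pay the difference. It remains to pay for the edges
without a value above $\frac23$, and these are rare.

We use Chernoff's bound in the following form. If independent variables with values
in $[0,x]$ have total mean at most $m\leq y$, then their sum is at least $y$ with
probability at most $(em/y)^{y/x}$.

\begin{proof}
Note that $c\leq0.02$. Let $X_i=Q_i(A_i)$, $Y=\sum_{i\leq r}X_i$ and
$\delta=1-D(Q)=\Pr[Y<1]$. We may assume that $\mu(Q)<c+(1-c)D(Q)=D(Q)+c\delta$.
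Since $\E Y\leq\mu(Q)$, the nonnegative variable $\Delta=Y-\mathbf 1[Y\geq1]$ satisfies
\begin{equation}\label{eq:markov}
\E\Delta<c\delta .
\end{equation}
In particular, $\delta>0$.

Call $X_i$ \emph{large} if $i\leq r$ and $X_i>\frac23$. Let $s_i$ be the probability
of this event, so that $s_i=0$ for $i>r$. Let $w_i=1-s_i$ and $S=\sum s_i$. Let $N$
be the number of large variables and $P=\Pr[N=0]=\prod w_i$. By~\eqref{eq:markov},
$$P\geq\Pr[Y\leq\tfrac23]\geq(1-\tfrac32c)\delta\geq0.97\,\delta>0.$$
For $i\leq r$, let $Z_i$ be the value of $Q_i$ at a uniform point of $[s_i,1)$, the
points being independent. Then $Z=\sum_{i\leq r}Z_i$ is distributed as $Y$ given
$N=0$. We split the rest of the proof into four parts.

\medskip\noindent
(1.) \emph{We have $\E Z\leq2c$ and $(1-c)(1-S)\geq0.9P$.}

Let $q=\Pr[Z\geq\frac16]$. The first partial sum of the $Z_i$ that reaches $\frac16$
is less than $\frac56$. If $Z\geq1$, the later terms must therefore add up to more than
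$\frac16$. By independence, $\Pr[Z\geq1]\leq q^2$. (This is the stopping argument of
Hoffmann-J\o rgensen~\cite{HJ74}.) From~\eqref{eq:markov} we obtain
$$P(q-q^2)\leq\Pr[\tfrac16\leq Y<1]\leq6c\delta,\qquad
P(1-q)=\Pr[Y<\tfrac16]\geq(1-6c)\delta.$$
Hence $q\leq6c/(1-6c)$ and $q^2\leq0.93c$. It follows that
$$\E Z=\E[\Delta\mid N=0]+\Pr[Z\geq1]\leq c/0.97+0.93c\leq2c.$$
If $N\geq2$, then $\Delta\geq\frac23N-1\geq\frac13(N-1)$. Thus
$$S-1+P=\E(N-1)_+\leq3c\delta\leq0.07P.$$
So $1-S\geq0.93P$, and the second claim follows.

In particular $S<1$, and from now on we use the notation~\eqref{eq:defs} with these
$s_i$. We also put
$$\Lambda=\Big(\Gamma-\sum_{j\in[k]}T_j\Big)+\sum_{j\in[k]}\frac P{w_j}T_j,
\qquad g=\sum_{i\leq r}\E(Z_i-c)_+=\sum_{i\leq r}\frac{G_i}{w_i}.$$
The term in parentheses is nonnegative by Lemma~\ref{lem:slack}.

\medskip\noindent
(2.) \emph{We have $\mu(Q)-c-(1-c)D(Q)\geq0.9\Lambda-P\cdot\Pr[Z\geq1]$.}

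Let $W$ be the sum of $X_i-c$ over the large variables. Then
$\mu(Q)-c=\E W+\Gamma$. If $N\geq2$, then $W\geq\frac43-2c\geq1-c$.

Now condition on $X_i=1-u$ being the only large variable, where $0\leq u<\frac13$.
The conditional expectation of $(1-c)\mathbf 1[Y\geq1]-W$ is the left side of the
following inequality, which we claim to hold:
\begin{equation}\label{eq:deficit}
u-(1-c)\Pr[Z-Z_i<u]\;\leq\;\theta_i:=\sum_{j\leq r,\,j\neq i}\frac{T_j}{w_j-\nu}.
\end{equation}
This is clear if $u\leq\theta_i$. If $u\geq\frac18$, then Markov's inequality gives
$\Pr[Z-Z_i<u]\geq1-16c\geq0.68$, and the left side is negative.

So let $\theta_i<u<\frac18$. Consider the event that, for every $j\leq r$ other than
$i$, the point defining $Z_j$ lies in $[s_j+\nu,1)$. Since $\nu\leq cw_j$, this event
has probability at least $(1-c)^{k-1}$. Given the event, $Z-Z_i$ has mean $\theta_i$.
As $(1-c)^k\geq0.98^{100}>\frac18>u$, Markov's inequality gives
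$$(1-c)\Pr[Z-Z_i<u]\geq(1-c)^k(1-\theta_i/u)\geq u-\theta_i.$$
This proves~\eqref{eq:deficit}.

The probability that only $X_i$ is large is at most $s_i$. Therefore
$$(1-c)\Pr[Y\geq1,\,N\geq1]-\E W\;\leq\;\sum_{i\leq r}s_i\theta_i
\;\leq\;\sum_{j\in[k]}T_j\,\frac{S-s_j}{w_j-\nu}
\;\leq\;\sum_{j\in[k]}T_j\Big(1-\frac{0.9P}{w_j}\Big).$$
In the last step we used $(w_j-\nu)-(S-s_j)=(1-c)(1-S)$ and part~(1). The right side
is at most $\Gamma-0.9\Lambda$. Since $\Pr[Y\geq1,\,N=0]=P\cdot\Pr[Z\geq1]$,
part~(2) follows.

\medskip\noindent
(3.) \emph{We have $\Pr[Z\geq1]\leq g/4+\Gamma/10+\beta$.}

Let $x_0=c+k^{-3}$ and
$$\psi_i(x)=\Pr[\,Z-Z_i\geq1-x\text{ and }Z_j\leq x\text{ for all }j\neq i\,].$$
We first show that $\psi_i(x)\leq(x-c)/4$ on $[x_0,\frac23]$. Recall that
$\E Z\leq0.04$.

On $[\frac14,\frac23]$ we have $(1-x)(x-c)\geq0.16$, so Markov's inequality gives
$\psi_i(x)\leq0.04/(1-x)\leq(x-c)/4$. For $x\leq\frac14$, we apply Chernoff's bound
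with $y=\frac34$ to the variables $Z_j\mathbf 1[Z_j\leq x]$ and get
$\psi_i(x)\leq6^{-3/(4x)}$. On $[2c,\frac14]$ this is at most $x/8\leq(x-c)/4$. On
$[x_0,2c]$ it is at most $6^{-3k/16}\leq k^{-3}/4\leq(x-c)/4$.

A union bound over the index of the maximal $Z_i$ now gives
$$\Pr[Z\geq1]\leq g/4+p,\qquad\text{where }
p=\Pr[Z\geq1\text{ and }\max_iZ_i\leq x_0].$$
By Chernoff's bound, $p\leq(2ec)^{1/x_0}\leq(11/k)^{k/2-1}$. This settles the case
$r>k/2$. If $r<k/2$, then $rx_0<1$ and $p=0$. If $r=k/2$ and $\Gamma>k^{-4}$, then
$p\leq\Gamma/10$.

It remains to treat $r=k/2$ with $\Gamma\leq k^{-4}$. Let $x\in[c,x_0]$ and
$\eta=k(x-c)\leq k^{-2}$. In the event defining $\psi_i(x)$, every $Z_j$ with
$j\neq i$ is at least
$$1-(r-1)x=c-(r-1)(x-c)\geq c-\eta.$$
Since $S<1$, all but at most one of the $w_j$ are at least $\frac12$. For these $j$,
Lemma~\ref{lem:atom} gives
$\Pr[Z_j\geq c-\eta]\leq b:=6\eta+16\sqrt\Gamma\leq\frac1k$. Using $r\geq50$ and
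$\eta^2\leq(x-c)/k$, we obtain
$$\psi_i(x)\leq b^{r-2}\leq k^{-4}b^2\leq k^{-4}(72\eta^2+512\Gamma)
\leq\frac{x-c}4+\frac{\Gamma}{10k}.$$
Thus the last bound holds on all of $[c,\frac23]$. Since $Z\geq1$ implies
$\max_iZ_i\geq1/r=c$, the union bound gives $\Pr[Z\geq1]\leq g/4+\Gamma/10$.

\medskip\noindent
(4.) \emph{We have $P\Gamma\leq\Lambda$ and $Pg\leq3\Lambda$.}

The first claim holds because $P\leq1$ and $P\leq P/w_j$. Let $i_0\leq r$ minimize
$w_i$. Lemma~\ref{lem:slack} with $J=\{i_0\}$ gives
$G_{i_0}\leq(\Gamma-\sum_jT_j)+T_{i_0}$. As $P/w_{i_0}\leq1$, this implies
$PG_{i_0}/w_{i_0}\leq\Lambda$. All other $w_i$ are at least $\frac12$. By
Lemma~\ref{lem:slack} with $J=[k]$, they contribute at most $2P\Gamma\leq2\Lambda$
to $Pg$.

\medskip
Parts (3) and (4) give $P\cdot\Pr[Z\geq1]\leq0.85\Lambda+\beta$. Together with
part~(2), this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
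If $Round(\cdot)$ returns $n$ vertices, then Lemma~\ref{lem:profile} gives
$\tau^*(H)/n\geq1/\gamma(k,\ell,\eps)$. This is the first statement.

Let $D(Q)\geq\eps$. If $\ell=k-1$, then $Q_1=1$ on $[0,\eps)$, and
Lemma~\ref{lem:slack} with all $s_i=0$ gives $\mu(Q)-c\geq G_1\geq(1-c)\eps$. The rest
of~(a) is Lemma~\ref{lem:main} with $\beta=0$. For~(b), we use $\beta\leq c/2$ and
$k^3\leq(15/11)^{k/2}$ to get
\[
\gamma(k,\ell,\eps)\leq\frac1{c+(1-c)\eps-\beta}\leq\rho(\eps)+\frac{2\beta}{c^2}
\leq\rho(\eps)+\Big(\frac{15}k\Big)^{k/2}.\qedhere
\]
\end{proof}

\section{Integrality Gap Results}
In this section, we construct the gap instances and determine when Lov\'asz's bound
remains tight. Both theorems hold for every $k\geq3$.

\subsection{Dense Gap Instances}
The basic instance has $k$ copies of $\{0,..,n-1\}$ as its parts, and $(j_1,..,j_k)$
is an edge if
$$\sum_{i\in[k]}\min\{j_i,\,2n/k\}\leq n .$$
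It is a version of the example of Aharoni et al.~\cite{AHK96}, with just enough
vertices of LP value zero to keep $\tau=n$. We pad it with vertices of full degree,
as in the reduction of~\cite{KSV11}. The point is that for $\ell<k/2$ the basic
instance is itself $\ell$-wise dense, so less padding is needed.

\begin{theorem}\label{thm:lower}
Let $k\geq3$, $0<\eps<1$ and $s=\big(\eps-(1-\eps)^{k-\ell}\eps_{k,\ell}\big)_+$.
Then $\gamma(k,\ell,\eps)\geq\rho(s)$, even for balanced hypergraphs. In particular,
$\gamma(k,\ell,\eps)\geq\rho(\eps)$, and this inequality is strict if $\ell<k/2$.
\end{theorem}
\begin{proof}
For any $s\in[0,1)$, define $Q^s$ by
$$Q^s_1(a)=\begin{cases}1&\text{if }a<s,\\[.5ex]
\big(c-\frac{a-s}{1-s}\big)_+&\text{if }a\geq s,\end{cases}
\qquad\quad Q^s_i(a)=\Big(c-\frac a{1-s}\Big)_+\quad(i\geq2).$$
We verify~\eqref{eq:profile}. It is clear if $a_1<s$. Otherwise, put
$b_1=\frac{a_1-s}{1-s}$ and $b_i=\frac{a_i}{1-s}$ for $i\geq2$. Then $\sum b_i<1$, and
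so $\sum Q_i^s(a_i)\geq kc-\sum b_i>1$. The mass is
$$\mu(Q^s)=s+k(1-s)\frac{c^2}2=c+(1-c)s=\frac1{\rho(s)}.$$

Next we bound the density. The event $A_1<s$ contributes $s$. The event that
$A_1\geq s$ and $A_2,..,A_r<1-s$ has probability $(1-s)^r$. Given this event, the
corresponding $b_1,..,b_r$ are independent and uniform on $[0,1)$. Hence
$$D(Q^s)\geq s+(1-s)^r\eps_{k,\ell}.$$
For the value of $s$ in the theorem we have $s\leq\eps$, so the right side is at
least $s+(1-\eps)^r\eps_{k,\ell}\geq\eps$. Now apply Lemma~\ref{lem:profile}(b).
Finally, if $\ell<k/2$, then $\eps_{k,\ell}>0$ and $s<\eps$.
\end{proof}

Combining this with Theorem~\ref{thm:upper}, we obtain:

\begin{corollary}\label{cor:dichotomy}
Let $0<\eps<1$.
\begin{enumerate}
\item[(a)] If $k=3$ or $k\geq100$, then $\gamma(k,\ell,\eps)=\rho(\eps)$ if and only
if $\ell\geq k/2$.
\item[(b)] For fixed $\eps$ and $k\to\infty$, we have
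$\gamma(k,0,\eps)-\rho(\eps)=k^{-k/2+o(k)}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Only the lower bound in~(b) remains to be shown. Let $\theta=1/\ln k$ and
$j=\lceil\frac k{2(1-\theta)}\rceil$, so that $j\leq k$ for large $k$. If
$A_1,..,A_j\leq c\theta$, then $\sum(c-A_i)_+\geq1$. Hence
$\eps_{k,0}\geq(c\theta)^j=k^{-k/2-o(k)}$. For $s$ as in Theorem~\ref{thm:lower},
\[
\rho(s)-\rho(\eps)\geq(1-c)(\eps-s)
=(1-c)\min\{\eps,\,(1-\eps)^k\eps_{k,0}\}\geq k^{-k/2-o(k)}.\qedhere
\]
\end{proof}

\subsection{The Critical Density}
We now show that no family with gap tending to $\frac k2$ is asymptotically denser
than the basic instance. The reason is that the limiting distribution of the LP values
is unique. A uniqueness theorem of the same kind is known for the equilibrium
marginals of the Colonel Blotto game~\cite{R06}.

\begin{theorem}\label{thm:critical}
Let $k\geq3$ and $0<\eps<1$. Then $\gamma(k,\ell,\eps)=\frac k2$ if
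$\eps\leq\eps_{k,\ell}$, and $\gamma(k,\ell,\eps)<\frac k2$ otherwise.
\end{theorem}
\begin{proof}
Every profile has mass at least $c$. The profile $Q^0$ has mass $c$ and density
$\eps_{k,\ell}$. So the first statement follows from Lemma~\ref{lem:profile}.

Conversely, suppose that $\gamma(k,\ell,\eps)=\frac k2$. Then there is a sequence of
profiles of density at least $\eps$ whose masses tend to $c$. Along a subsequence, the
variables $Q_i(A_i)$ converge in distribution to independent variables $X_i\in[0,1]$
with $\sum\E X_i=c$. Let $F_i(t)=\Pr[X_i\geq t]$. We apply the portmanteau theorem for
closed sets to the density and to~\eqref{eq:values} with all $s_i=0$. This gives
\begin{equation}\label{eq:limit}
\Pr\Big[\sum_{i\leq r}X_i\geq1\Big]\geq\eps,\qquad\text{and}\qquad
\sum_{i\in[k]}F_i(t_i)\geq1\quad\text{whenever }\sum_{i\in[k]}t_i\leq1.
\end{equation}
It suffices to show that $F_i(t)=(c-t)_+$ for $t>0$. Then $X_i$ is distributed as
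$(c-A_i)_+$, and $\eps\leq\eps_{k,\ell}$ follows.

For every $k$-mix, we have
$$1\leq\E\sum_iF_i(cU_i)=\frac1c\sum_i\int_0^cF_i\leq\frac1c\sum_i\E X_i=1.$$
Hence every $F_i$ vanishes on $(c,\infty)$, and
\begin{equation}\label{eq:tight}
\sum_iF_i(cU_i)=1\qquad\text{almost surely.}
\end{equation}

We choose a particular $k$-mix. Let $(U_1,U_2,U')$ be the $3$-mix of Section~2. The
pair $(cU_1,cU_2)$ has positive density on an open ellipse $\Omega$ whose projection
to either axis is $(0,c)$. Since $1-U'$ is uniform, it can be extended to a
$(k-1)$-mix $(1-U',U_3,..,U_k)$. Then $(U_1,..,U_k)$ is a $k$-mix.

Let $\varphi(\sigma)=\inf\{F_1(t_1)+F_2(t_2)\mid t_1+t_2=\sigma\}$. This function is
bounded and monotone. By~\eqref{eq:limit} and~\eqref{eq:tight},
$$F_1(t_1)+F_2(t_2)=\varphi(t_1+t_2)\qquad\text{almost everywhere on }\Omega.$$
Apply $\partial_1-\partial_2$ in the sense of distributions. We obtain
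$F_1'(t_1)=F_2'(t_2)$ on $\Omega$. Applying $\partial_1$ or $\partial_2$ once more
gives $F_1''=F_2''=0$ on $(0,c)$. So the monotone functions $F_1$ and $F_2$ are affine
on $(0,c)$ and have the same slope. The same holds for any two indices. Therefore
$$F_i(t)=\lambda(c-t)+b_i\quad\text{on }(0,c),\qquad\text{with }b_i\geq0,$$
and~\eqref{eq:tight} gives $\lambda+\sum b_i=1$.

Finally, fix $i$ and a small $h>0$. Take $t_i=c+h$ and
$t_j=\frac{1-c-h}{k-1}\in(0,c)$ for $j\neq i$. Then~\eqref{eq:limit} reads
$$1\leq\lambda(1+h)+\sum_{j\neq i}b_j=1-b_i+\lambda h.$$
Letting $h\to0$, we get $b_i=0$ for all $i$, and hence $\lambda=1$.
\end{proof}

For $k=3$, the variable $(c-A_i)_+$ is zero with probability $\frac13$ and otherwise
uniform on $[0,\frac23]$. Two such uniform variables sum to at least $1$ with
probability $\frac18$, and three do so with probability $\frac12$. Thus
$$\eps_{3,0}=\frac49\cdot\frac18+\frac8{27}\cdot\frac12=\frac{11}{54},\qquad
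\eps_{3,1}=\frac49\cdot\frac18=\frac1{18}.$$

\section{Further Research}
We expect Corollary~\ref{cor:dichotomy}(a) to hold for all $k\geq3$. Our proof leaves
open the cases with $4\leq k<100$ and $k/2\leq\ell\leq k-2$. It would also be
interesting to find the exact gap for $\ell<k/2$ above the critical density, starting
with $k=3$.

\begin{thebibliography}{99}\small

\bibitem{AHK96} R.~Aharoni, R.~Holzman and M.~Krivelevich,
\emph{On a theorem of Lov\'asz on covers in $r$-partite hypergraphs},
Combinatorica 16 (1996), 149--174.

\bibitem{AFH12} N.~Alon, P.~Frankl, H.~Huang, V.~R\"odl, A.~Ruci\'nski and B.~Sudakov,
\emph{Large matchings in uniform hypergraphs and the conjectures of Erd\H{o}s and
Samuels}, J. Combin. Theory Ser. A 119 (2012).

\bibitem{CKSV11} J.~Cardinal, M.~Karpinski, R.~Schmied and C.~Viehmann,
\emph{Approximability of vertex cover in dense bipartite hypergraphs},
CS-Report 85319, University of Bonn, 2011.

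\bibitem{GW50} O.~Gross and R.~Wagner,
\emph{A continuous Colonel Blotto game}, RAND Memorandum RM-408, 1950.

\bibitem{GSS15} V.~Guruswami, S.~Sachdeva and R.~Saket,
\emph{Inapproximability of minimum vertex cover on $k$-uniform $k$-partite
hypergraphs}, SIAM J. Discrete Math. 29 (2015).

\bibitem{HJ74} J.~Hoffmann-J\o rgensen,
\emph{Sums of independent Banach space valued random variables},
Studia Math. 52 (1974).

\bibitem{KSV11} M.~Karpinski, R.~Schmied and C.~Viehmann,
\emph{Tight approximation bounds for vertex cover on dense $k$-partite hypergraphs},
arXiv:1107.2000, 2011.

\bibitem{KZ97} M.~Karpinski and A.~Zelikovsky,
\emph{Approximating dense cases of covering problems}, ECCC Report TR97-004, 1997.

\bibitem{KM26} Karthik C.~S. and D.~Minzer,
\emph{Improved multilayered PCPs and hypergraph vertex cover},
arXiv:2609.06775, 2026.

\bibitem{KR08} S.~Khot and O.~Regev,
\emph{Vertex cover might be hard to approximate to within $2-\eps$},
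J. Comput. System Sci. 74 (2008).

\bibitem{KMTV11} A.~Kumar, R.~Manokaran, M.~Tulsiani and N.~K.~Vishnoi,
\emph{On the optimality of a class of LP-based algorithms}, arXiv:0912.1776, 2009.

\bibitem{Li26} Z.~Ling, \emph{On Samuels' conjecture}, arXiv:2608.18392, 2026.

\bibitem{L75} L.~Lov\'asz,
\emph{On minimax theorems of combinatorics} (in Hungarian), Mat. Lapok 26 (1975).

\bibitem{LM24} H.~Lu and X.~Ma,
\emph{Matching stability for 3-partite 3-uniform hypergraphs},
arXiv:2410.15673, 2024.

\bibitem{R06} B.~Roberson, \emph{The Colonel Blotto game}, Econom. Theory 29 (2006).

\end{thebibliography}
\end{document}
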